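# EFFICIENT SUFFICIENT DIMENSION REDUCTION FOR LONGITUDINAL DATA UNDER ARBITRARY WITHIN-SUBJECT DEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the marginal model in which the law of each response, given the subject's covariates, is a common unknown function of $d$ linear combinations of the covariates at that visit. The dependence among the responses may be singular and may vary arbitrarily with the covariates. We assume that $d$ is known, the numbers of covariates and visits are fixed, the subspace is identifiable, the link has bounded information and smoothness greater than $\max(1,d/2)$, and the covariate law is mildly regular. We find the exact local asymptotic minimax risk for the central subspace at every dependence structure. A single quadratic inference function estimator attains it at all of them, without the linearity condition. Optimizing each response transformation separately can lose by an unbounded factor. We also study the least favorable dependence. For standard normal covariates that are independent across visits, and under a tail condition on the score, $T$ visits are worth of order $\min(T,k+\log T)$ independent observations when the coefficients of $k$ covariates are estimated. The constant is exact when a transformed response is a single index plus normal noise.

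**Key words and phrases:** Central subspace, least favorable dependence, local asymptotic minimax, quadratic inference function, transformation method.

## 1. Introduction

Sufficient dimension reduction replaces the predictors by a few linear combinations that carry all of their information about the response (Li (1991); Cook (1998)). For independent observations, Ma and Zhu (2013) found how accurately the span of these combinations, the central subspace, can be estimated. In a longitudinal study the answer must also reflect the dependence among a subject's responses, about which little is usually known.

Li and Yin (2009) reduced longitudinal data one visit at a time. Bi and Qu (2015) brought in the correlation by applying the quadratic inference function (QIF; Qu, Lindsay, and Li (2000)) to several transformations of the response and pooling the resulting vectors. Their consistency result uses the linearity condition. Their efficiency result needs a correctly specified link which, as they point out, is typically unavailable. Their work raises two questions. What is the most that can be gained from the dependence when neither it nor the link is known? And to what extent do $n$ subjects with $T$ visits count as $nT$ observations?

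Efficiency for repeated measurements has mainly been studied in models for the conditional mean, where the dependence enters through a covariance matrix. Examples are Wang, Carroll, and Lin (2005), Chen et al. (2015), and Zhang, Zhu, and Ma (2017). More recently, Nghiem and Hui (2024) treated clustered data through inverse regression models with random effects, and Zhang et al. (2026) developed inference for single-index mean models under a working correlation. The central subspace restricts the whole law of each response, so a covariance matrix no longer describes the problem. The closest theory concerns bivariate laws with known or parametric margins (Bickel, Ritov, and Wellner (1991); Peng and Schick (2004)). It has no covariates or unknown link, and it restricts the joint law, for instance by bounding it below by a multiple of the product of its margins.

In this paper we answer the first question in the marginal model (2.1), under conditions (C1)–(C3) on the link and the covariates, and with no condition on the dependence. Theorem 1 gives a local asymptotic minimax bound. Theorem 2 shows that one estimator attains it at every dependence structure. The estimator places all transformations in a single QIF and smooths only in $d$ dimensions. Proposition 1 shows that treating the transformations separately can forfeit the entire gain.

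Theorem 3 addresses the second question for normal covariates, under a tail condition on the score. The worst-case value of $T$ visits is governed by a matrix factorization norm of the covariates. With covariates independent across visits, it is of order $\log T$ for one coefficient, and of order $T$ once the number of coefficients is comparable to $T$.

We use several known ideas. Reaching an information bound through a growing set of moments goes back to Chamberlain (1987); see also Ai and Chen (2003). Removing an unknown function by a series projection follows Donald and Newey (1994). The additive correction of margins in Lemma A.1 is in the spirit of Bickel, Ritov, and Wellner (1991). The factorization norm is familiar in differential privacy (Edmonds, Nikolov, and Ullman (2020)).

Section 2 introduces the model and its estimating functions. Section 3 gives the bound and the estimator, Section 4 treats the least favorable dependence, and Section 5 discusses limitations. Proofs are in the Appendix.

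## 2. Model and Estimating Functions

### 2.1. The marginal model

We observe $n$ independent copies of $(X,Y)\sim P$, where $X=(X_1,\dots,X_T)$ is a $p\times T$ covariate matrix and $Y=(Y_1,\dots,Y_T)'\in\mathbb R^T$. Both $p$ and $T$ are fixed. The model is

$$Y_t\mid X\ \sim\ f(\cdot\mid B'X_t),\qquad t=1,\dots,T.\tag{2.1}$$

Here $B$ is $p\times d$ with $d<p$ known. The *link* $f$ is an unknown conditional density with respect to a $\sigma$-finite measure $\nu$, so binary responses are included for any $d$. The *dependence* is the joint law of $Y$ given $X$, and it is restricted only by its margins (2.1). This is the distributional version of the marginal mean model behind the QIF.

As in Ma and Zhu (2013), we parameterize $\mathrm{Span}(B)$ by $B'=(I_d,\theta')$, where $\theta$ lies in a known compact set $\Theta\subset\mathbb R^{q\times d}$ and $q=p-d$. We identify $q\times d$ matrices with vectors in $\mathbb R^{qd}$. Write $X_t=(U_t',V_t')'$ with $U_t\in\mathbb R^d$, and put

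$$Z_t(b)=U_t+b'V_t,\qquad Z_t=Z_t(\theta),\qquad m_h(z)=\int h(y)f(y\mid z)\,d\nu(y).$$

Let $\|f\|_\alpha$ be the supremum, over $|h|\le1$, of the Hölder norm of order $\alpha$ of $m_h$ on $\mathbb R^d$. Let $\tau$ be uniform on $\{1,\dots,T\}$ and independent of $(X,Y)$. We assume the following.

**(C1)** $Ee^{c|X|}<\infty$ for some $c>0$. For some $C$ and $\kappa\in(0,1]$, adding the same $u\in\mathbb R^d$ to every $U_t$ changes the law of $X$ by at most $C|u|^\kappa$ in total variation.

**(C2)** $\|f\|_\alpha<\infty$ for a known $\alpha>\max(1,d/2)$. The map $z\mapsto f^{1/2}(\cdot\mid z)\in L^2(\nu)$ has a bounded continuous derivative, written $\frac12\ell(\cdot,z)f^{1/2}(\cdot\mid z)$.

**(C3)** $\theta$ is interior to $\Theta$ and is the only $b\in\Theta$ with $Y_\tau\perp\!\!\!\perp X_\tau\mid Z_\tau(b)$. With $\ell_t=\ell(Y_t,Z_t)$, the vector $\mathrm{vec}[\{V_\tau-E(V_\tau\mid Z_\tau)\}\ell_\tau']$ has nonsingular covariance.

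None of these conditions involves the dependence. Condition (C1) allows time-invariant covariates and discrete $V_t$, and $\kappa$ can be arbitrarily small and unknown. Condition (C3) is global and local identifiability.

### 2.2. Estimating functions

We call a $T$-tuple of random variables an *array*, and put $\langle g,\tilde g\rangle=\sum_tE(g_t\tilde g_t)$, with norm $\|\cdot\|$. Let $\mathcal H$ be the Hilbert space of arrays $g_t=g_t(X,Y_t)$ with $E(g_t\mid X)=0$. Let $\mathcal N\subset\mathcal H$ consist of the arrays $r(Y_t,Z_t)$ with $r$ common to all visits. These are the scores for the link. The orthogonal complement of $\mathcal N$ is

$$\mathcal G=\{g\in\mathcal H:\ E(g_\tau\mid Y_\tau,Z_\tau)=0\}.$$

The score for $\theta$ at visit $t$ is $s_t=\mathrm{vec}(V_t\ell_t')$. Each $g\in\mathcal G$ gives an estimating function $g_+$ with slope $\Gamma(g)$, where

$$g_+=\sum_tg_t,\qquad \Gamma(g)=\sum_tE(g_ts_t).$$

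Neither $\mathcal G$ nor $\Gamma$ involves the dependence, but the variance of $g_+$ does. Define the symmetric matrix $\Sigma=\Sigma(P)$ by

$$c'\Sigma c=\inf\{E_P\,g_+^2:\ g\in\mathcal G,\ \Gamma(g)=c\},\qquad c\in\mathbb R^{qd}.\tag{2.2}$$

The infimum need not be attained, so we also use the closure $\mathcal A$ of $\{g_+:g\in\mathcal G\}$ in $L^2(P)$.

**Lemma 1.** *Assume (C1)–(C3).*

*(a) There is a vector $\psi$ with entries in $\mathcal A$ such that $\Sigma=E\psi\psi'$ satisfies (2.2). For some $r$ with entries in $\mathcal N$,*

$$E(\psi\mid X,Y_t)=\Sigma s_t+r(Y_t,Z_t),\qquad t=1,\dots,T.\tag{2.3}$$

*(b) Suppose $S$ has entries in $\mathcal A$, and $E(S\mid X,Y_t)=s_t+r(Y_t,Z_t)$ for all $t$ and some $r$ with entries in $\mathcal N$. Then $\Sigma=(ESS')^{-1}$ and $\psi=\Sigma S$.*

If the responses are independent given $X$, part (b) applies to $S=\sum_t\mathrm{vec}[\{V_t-\bar V(Z_t)\}\ell_t']$, where $\bar V(z)=E(V_\tau\mid Z_\tau=z)$. We call this the working independence score. For $T=1$ it is the efficient score of Ma and Zhu (2013).

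By (2.2), $\Sigma$ involves the dependence only through the laws of the pairs $(Y_t,Y_{t'})$ given $X$. In particular, responses that are dependent but pairwise independent give the same $\Sigma$ as independent ones.

## 3. Efficient Dimension Reduction for Longitudinal Data

### 3.1. The information bound

Let $\mathcal U_\delta(P)$ be the set of laws $Q$ that have the same covariate law as $P$, satisfy (2.1) with parameters $(\theta_Q,f_Q)$, and obey

$$|\theta_Q-\theta|\le\delta,\qquad\|f_Q-f\|_\alpha\le\delta,\qquad d_{TV}(Q,P)\le\delta.$$

A *loss* is a bounded, continuous, symmetric function $\mathcal L\ge0$ on $\mathbb R^{qd}$ with convex sublevel sets. Following Hájek (1972), we let the neighborhood shrink after $n\to\infty$.

**Theorem 1.** *Assume (C1)–(C3). For every dependence, every loss, and every sequence of estimators $\check\theta$,*

$$\lim_{\delta\downarrow0}\liminf_{n\to\infty}\sup_{Q\in\mathcal U_\delta(P)}E_Q\mathcal L\{\sqrt n(\check\theta-\theta_Q)\}\ \ge\ E\mathcal L\{N(0,\Sigma(P))\}.$$

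*Suppose also that the law of $Y$ given $X$ is at least a positive constant times the product of its margins. Then the limit law of every regular estimator at $P$ is the convolution of $N(0,\Sigma(P))$ with another law.*

### 3.2. Algorithm

We use the bounded power transformations $h_j(y)=(\tanh y)^j$, and write $m_j=m_{h_j}$. The instruments $a_1,a_2,\dots$ are the arrays that equal a monomial in the hyperbolic tangents of the entries of $X$ at one visit, and zero at the others. They are listed in order of degree, starting from degree zero. Set

$$L=\lceil\log n\rceil,\qquad w_n=n^{-2/(2\alpha+d)},\qquad\rho_n=e^{-\sqrt{\log n}},\qquad\Theta_n=\Theta\cap n^{-1}\mathbb Z^{qd}.$$

Partition $\mathbb R^d$ into cubes of side $w_n$. Let $\Pi_b$ be the least squares projection, over all $nT$ observations, onto the functions of $Z_{it}(b)$ that are polynomials of degree less than $\alpha$ on each cube.

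(i) For $j,l\le L$ and $b\in\Theta_n$, form the residuals $\hat e_j(b)=(I-\Pi_b)h_j(Y)$ and $\hat a_l(b)=(I-\Pi_b)a_l$.

(ii) Let $\tilde\theta$ minimize $\sum_{j\le L}2^{-j}\sum_{i,t}\hat e_{j,it}(b)^2$ over $\Theta_n$.

(iii) Let $\hat g_i(b)$ be the $L^2$-vector with entries $\sum_t\hat a_{l,it}(b)\hat e_{j,it}(b)$, and let $\bar g(b)$ be its average over subjects. Let $\hat W$ be the average of $\hat g_i(\tilde\theta)\hat g_i(\tilde\theta)'$, computed after clipping the residuals to $[-2,2]$.

(iv) Let $\hat\theta$ minimize the quadratic inference function

$$\hat Q(b)=n\,\bar g(b)'(\hat W+L^{-1}I)^{-1}\bar g(b)$$

over $b\in\Theta_n$ with $|b-\tilde\theta|\le\rho_n$.

The only inputs are $d$, $\alpha$, and $\Theta$. No working link or working correlation is specified.

### 3.3. Efficiency

**Theorem 2.** *Assume (C1)–(C3). For every dependence,*

$$\sqrt n(\hat\theta-\theta)=n^{-1/2}\sum_{i=1}^n\psi_i+o_P(1)\ \rightsquigarrow\ N(0,\Sigma(P)),$$

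*where $\psi_i$ is $\psi$ evaluated at subject $i$. Moreover, for every loss,*

$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\sup_{Q\in\mathcal U_\delta(P)}E_Q\mathcal L\{\sqrt n(\hat\theta-\theta_Q)\}=E\mathcal L\{N(0,\Sigma(P))\}.$$

Thus the bound in Theorem 1 is exact at every dependence. The matrix $\Sigma$ may be singular, and then $\hat\theta$ converges faster than $n^{-1/2}$ along its null space.

### 3.4. Separate transformations

Bi and Qu (2015, Section 3.2) argue that efficiency for each transformation carries over to the subspace. In model (2.1) this fails, even if the best instruments for each transformation are supplied.

For a square-integrable $h$, let $\mathcal G_h$ be the set of arrays in $\mathcal G$ of the form $a_t(X)\{h(Y_t)-m_h(Z_t)\}$. For scalar $\theta$, call $g$ *optimal for $h$* if it minimizes $Eg_+^2$ over $\mathcal G_h$ subject to $\Gamma(g)=1$.

**Proposition 1.** *Let $T=p=2$, $d=1$, $\theta=0$, and $U_1=U_2=U$, where $U,V_1,V_2$ are independent standard normal. Let $Y_t=Z_t+\tan(\omega_t/2)$, with $(\omega_1,\omega_2)$ independent of $X$ and $\omega_1$ uniform on the circle. With probability $\varrho<1$ let $\omega_2=\omega_1+\pi/2$, and otherwise let $\omega_2$ be an independent uniform angle.*

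*Then $\Sigma=1-\varrho^2$. However, if each $g^j$ is optimal for some transformation and $\sum_jc_j=1$, then the finite combination $\sum_jc_jg^j_+$ has variance at least $1$.*

Working independence has variance $1$ in this example, so separate optimization gains nothing. The reason is that $\mathrm{Cov}\{h(Y_1),h(Y_2)\mid X\}$ cannot detect the direction of time. The gain lies in the covariances between different transformations, which $\hat W$ includes.

## 4. Least Favorable Dependence

We now fix the link and the covariate law, and ask how large $\Sigma(P)$ can be. Let the rows of $X$ be independent $N(0,\mathbf R)$, where $\mathbf R$ is a nonsingular $T\times T$ correlation matrix. Choose coordinates so that $\theta=0$. Put $J=E\ell_t\ell_t'$, and assume the following tail condition.

**(C4)** For some $\beta>0$, one can construct $\xi\sim N(0,I_d)$ jointly with $(Y_1,Z_1)$, and independent of $Z_1$, such that $\ell_1=\beta E(\xi\mid Y_1,Z_1)$.

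This holds when $\ell$ is bounded: give $\xi$ the conditional density $\varphi(x)\{1+c\,\ell_1'\mathrm{sgn}(x)\}$, with $\varphi$ the standard normal density and $c$ small. It also holds for a Lipschitz mean with additive normal errors: add a suitable normal vector to $\ell_1/\beta$.

For $1\le k\le q$, let $\mathcal R_k(P)$ be the sum of the diagonal entries of $\Sigma(P)$ that belong to the first $k$ rows of $\theta$. For conditionally independent responses, $\mathcal R_k=\mathrm{tr}(J^{-1})\,k/T$.

Let $\mathbf V=(v_1,\dots,v_T)$ consist of the first $k$ rows of $(V_1,\dots,V_T)$. Define

$$\gamma(\mathbf V)=\max_\pi\ \mathrm{tr}\Big\{\Big(\sum_t\pi_tv_tv_t'\Big)^{1/2}\Big\},\qquad T_k^*=\frac{E\gamma^2(\mathbf V)}k,$$

where $\pi$ ranges over probability vectors. The next theorem identifies $T_k^*$ as the guaranteed number of independent visits.

**Theorem 3.** *In this setting, assume (C1)–(C4).*

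*(a) With the supremum taken over all dependence structures,*

$$\frac d{\beta^2}\,\frac k{T_k^*}\ \le\ \sup_P\mathcal R_k(P)\ \le\ \beta^2\,\mathrm{tr}(J^{-2})\,\frac k{T_k^*}.$$

*(b) If $d=1$ and a one-to-one transformation of $Y_t$ is $N(Z_t,\sigma^2)$ given $X$, then $\sup_P\mathcal R_k(P)=\sigma^2k/T_k^*$.*

*(c) If $\mathbf R=I$, then for absolute constants $0<c<C$,*

$$c\min(T,k+\log T)\le T_k^*\le C\min(T,k+\log T).$$

*If also $k\to\infty$ and $T/k\to y\in(0,\infty)$, then $T_k^*/T\to(\int\sqrt x\,d\mu_y)^2$, where $\mu_y$ is the Marchenko–Pastur limit of the spectrum of $\mathbf V'\mathbf V/k$. For $y=1$ the limit is $\{8/(3\pi)\}^2\approx0.72$.*

To illustrate, take the model in (b) with $\mathbf R=I$ and $k=1$. The worst-case variance is $\sigma^2/E\max_tv_t^2$, which is asymptotic to $\sigma^2/(2\log T)$. Working independence does worse. If the standardized errors are $\mathrm{sgn}(v_t)\varepsilon$ for one standard normal $\varepsilon$, its variance is $\sigma^2E(T^{-1}\sum_t|v_t|)^2\ge2\sigma^2/\pi$ for every $T$.

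No dependence can harm many coefficients this much at once. When $k=T$ is large, about 72% of the nominal sample size survives every dependence.

## 5. Discussion

In model (2.1), all of the information that dependence offers can be extracted without modeling it. One QIF suffices, provided that its weight matrix includes the covariances between different transformations.

The results are asymptotic in $n$ with $p$ and $T$ fixed, and the limits in Theorem 3(c) are taken afterwards. We do not claim that the convergence in Theorem 2 is uniform over all dependence structures. The grid search and tuning sequences were chosen to simplify the proof, and we have not studied their numerical performance. We have also assumed balanced data, a common link, and known $d$.

Finally, the dependence in (2.1) may involve all of the covariates, and the least favorable one in Theorem 3 uses covariates outside $\mathrm{Span}(B)$. Under the further restriction $Y\perp\!\!\!\perp X\mid B'X$, which Bi and Qu (2015) use to define their subspace, Theorem 2 still applies but a smaller bound may hold.

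## Appendix

Below, $c$ and $C$ denote positive constants that may change from line to line, except where $c$ is a vector as in (2.2).

### A.1. Proof of Lemma 1

By (2.1), $Y_\tau\perp\!\!\!\perp(\tau,X)\mid Z_\tau$. The projection of the array $s$ onto $\mathcal G$ is therefore $\mathrm{vec}[\{V_t-\bar V(Z_t)\}\ell_t']$, and by (C3) $\Gamma$ maps $\mathcal G$ onto $\mathbb R^{qd}$.

Choose $g^1,\dots,g^{qd}\in\mathcal G$ whose slopes are the coordinate vectors. Let $\mathcal A_0$ be the closure in $L^2(P)$ of $\{g_+:g\in\mathcal G,\ \Gamma(g)=0\}$. Let the $j$th entry of $\psi$ be $g^j_+$ minus its projection onto $\mathcal A_0$. Then

$$\psi\perp\mathcal A_0,\qquad g_+-\Gamma(g)'\psi\in\mathcal A_0\quad\text{for all }g\in\mathcal G.\tag{A.1}$$

Hence $Eg_+^2\ge E(c'\psi)^2$ when $\Gamma(g)=c$. Since $c'\psi$ is a limit of such $g_+$, (2.2) holds with $\Sigma=E\psi\psi'$.

By (A.1), $E(\psi g_+)=\Sigma\Gamma(g)$. The entries of the array $E(\psi\mid X,Y_t)-\Sigma s_t$ thus lie in $\mathcal H$ and are orthogonal to $\mathcal G$. This is (2.3).

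In (b), $E(Sg_+)=\Gamma(g)$ for all $g\in\mathcal G$, so $S\perp\mathcal A_0$ and $ES\psi'=I$. As $\mathcal A=\mathcal A_0\oplus\mathrm{Span}(\psi)$, we have $S=A\psi$ for a matrix $A$ with $A\Sigma=I$. The claim follows. ∎

We record two density facts. For an array $a$, let $\mathsf E_ba$ be the array $\bar a_b(Z_t(b))$, where $\bar a_b(z)=E\{a_\tau\mid Z_\tau(b)=z\}$. The operator $\mathsf E_b$ is an orthogonal projection. Put $\dot a_l=a_l-\mathsf E_\theta a_l$ and $e_{jt}=h_j(Y_t)-m_j(Z_t)$.

By the Stone–Weierstrass theorem, the products $a_{l\tau}h_j(Y_\tau)$ with $j\ge0$ span a dense subspace of the square-integrable functions of $(\tau,X,Y_\tau)$. Projecting onto $\mathcal H$ and then onto $\mathcal G$ gives the first fact below. The second follows in the same way.

**(D1)** The arrays $\dot a_{lt}e_{jt}$ span a dense subspace of $\mathcal G$.

**(D2)** The arrays $\chi(Z_t)e_{jt}$, with $\chi\in C_c^\infty(\mathbb R^d)$, span a dense subspace of $\mathcal N$.

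### A.2. Proof of Theorem 1

We construct a submodel that has score $\psi$ and satisfies (2.1) exactly. Write $H^2(F,R)=\int(\sqrt{dF}-\sqrt{dR})^2$, and let $\|\cdot\|_1$ be the total variation norm.

**Lemma A.1.** *Let $R$ be a law on $\mathbb R^T$ with margins $R_t$, such that $R\ge\delta\bigotimes_tR_t$ for some $\delta>0$. For any laws $F_1,\dots,F_T$, there is a law $Q$ with these margins and*

$$H^2(Q,R)\le C(\delta,T)\sum_tH^2(F_t,R_t).$$

*Proof.* Put $H_t=H(F_t,R_t)$. Let $\lambda_t$ be the density of the absolutely continuous part of $F_t$ with respect to $R_t$, and set

$$u_t^0=(\lambda_t-1)1\{|\lambda_t-1|\le\delta/(2T)\},\qquad u_t=u_t^0-\int u_t^0\,dR_t.$$

Where the indicator is one, $(\lambda_t-1)^2\le C(\sqrt{\lambda_t}-1)^2$. Where it is zero, $|\lambda_t-1|\le C(\sqrt{\lambda_t}-1)^2$. The singular part of $F_t$ has mass at most $H_t^2$. Hence $\|F_t-(1+u_t^0)R_t\|_1\le CH_t^2$, which also bounds $|\int u_t^0dR_t|$. Therefore

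$$|u_t|\le\delta/T,\qquad\int u_t^2\,dR_t\le CH_t^2,\qquad\|F_t-(1+u_t)R_t\|_1\le CH_t^2.$$

The measure $\tilde R=R+(\sum_tu_t)\bigotimes_tR_t$ is a probability with margins $(1+u_t)R_t$, and

$$H^2(\tilde R,R)\le\chi^2(\tilde R,R)\le\delta^{-1}\sum_t\int u_t^2\,dR_t.$$

Draw a vector from $\tilde R$, and pass its $t$th coordinate through a maximal coupling of $(1+u_t)R_t$ with $F_t$. The resulting law $Q$ has margins $F_t$, and $H^2(Q,\tilde R)\le\|Q-\tilde R\|_1\le C\sum_tH_t^2$. The triangle inequality completes the proof. ∎

The construction is explicit, so it is measurable in $x$ when applied to conditional laws given $X=x$.

Let $P^{\rm ind}$ be the law with the same $(X,Y_t)$ margins as $P$ and conditionally independent responses. Suppose first that $P\ge\delta P^{\rm ind}$. Then $\Sigma(P)\ge\delta\Sigma(P^{\rm ind})$ is nonsingular.

For small $\eta\in\mathbb R^{qd}$, let $\psi^\eta$ be $\psi1\{|\psi|\le|\eta|^{-1/2}\}$ minus its conditional mean given $X$. Put $dR_\eta=(1+\eta'\psi^\eta)dP$. We have $|\eta'\psi^\eta|\le2|\eta|^{1/2}$ and $\psi^\eta\to\psi$ in $L^2$. Consequently:

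- $R_\eta$ has the same covariate law as $P$, and is differentiable in quadratic mean (DQM) at $\eta=0$ with score $\psi$.
- Its $(X,Y_t)$ margin $R_{\eta,t}$ is DQM with score $\Sigma s_t+r(Y_t,Z_t)$, by (2.3).
- For small $\eta$, its conditional law given $X$ is at least $\delta/2$ times the product of its conditional margins.

By (D2), choose $r_N\to r$ in $L^2$, where the entries of $r_N$ are finite sums of functions $\chi(z)\{h_j(y)-m_j(z)\}$. Set

$$\theta_\eta=\theta+\Sigma\eta,\qquad f_{\eta,N}=(1+\eta'r_N)f.$$

For fixed $N$ and small $\eta$, $f_{\eta,N}$ is a link. Also $\|f_{\eta,N}-f\|_\alpha=O(|\eta|)$, because

$$\int h\chi(h_j-m_j)f\,d\nu=\chi(m_{hh_j}-m_hm_j).$$

Let $F_{\eta,N,t}$ be the law of $(X,Y_t)$ under (2.1) with parameters $(\theta_\eta,f_{\eta,N})$. By (C2), $E|V_t|^2<\infty$, and dominated convergence, it is DQM with score $\Sigma s_t+r_N(Y_t,Z_t)$. Thus

$$H(F_{\eta,N,t},R_{\eta,t})\le|\eta|\{\|r_N-r\|+o(1)\}.$$

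Let $N=N(\eta)\to\infty$ so slowly that this distance is $o(|\eta|)$ and $f_{\eta,N}$ is a link with $\|f_{\eta,N}-f\|_\alpha\to0$. Apply Lemma A.1 conditionally on $X$ and integrate. We obtain laws $Q_\eta$ that satisfy (2.1) with parameter $\theta_\eta$, and $H(Q_\eta,R_\eta)=o(|\eta|)$.

The family $Q_\eta$, with $Q_0=P$, is therefore DQM with information $\Sigma$. The information bound for $\theta_\eta$ in this family is $\Sigma\Sigma^{-1}\Sigma=\Sigma$. The convolution theorem and the local asymptotic minimax theorem for DQM families (van der Vaart (1998, Theorems 8.8 and 8.11)) give both assertions at $P$.

For an arbitrary dependence, put $P^\delta=(1-\delta)P+\delta P^{\rm ind}$. Then $\mathcal U_\delta(P^\delta)\subset\mathcal U_{2\delta}(P)$, and $\Sigma(P^\delta)\ge(1-\delta)\Sigma(P)$ by (2.2). Apply the bound at $P^\delta$ and Anderson's lemma, and let $\delta\downarrow0$. ∎

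### A.3. Proof of Theorem 2

**Lemma A.2.** *Assume (C1). Let $a_t=a_t(X)$ satisfy $|a_t|\le1$. Suppose $a_t$ changes by at most $\Lambda|u|$ under the shift in (C1), where $\Lambda\ge1$. For $b\in\Theta$ and $0<\delta\le1$, there is a $C/\delta$-Lipschitz function $G$ with $|G|\le1$ and*

$$\|\mathsf E_ba-G(Z(b))\|^2\le C\Lambda\delta^\kappa.$$

*Moreover, $\|\mathsf E_ba-\mathsf E_{b^*}a\|^2\le C\Lambda|b-b^*|^{\kappa/4}$ for $b,b^*\in\Theta$.*

*Proof.* Let $\mu$ be the law of $Z_\tau(b)$. Take a version $\bar a$ of $\bar a_b$ with $|\bar a|\le1$ everywhere, and put $\mu_a=\bar a\mu$. Denote translation by $u$ with a superscript. For $|u|\le1$, (C1) gives $\|\mu^u-\mu\|_1+\|\mu_a^u-\mu_a\|_1\le C\Lambda|u|^\kappa$. Since

$$\{\bar a(\cdot-u)-\bar a\}\mu=\bar a(\cdot-u)(\mu-\mu^u)+\mu_a^u-\mu_a,$$

we get $\int|\bar a(z-u)-\bar a(z)|\,d\mu\le C\Lambda|u|^\kappa$. The first claim follows on convolving $\bar a$ with a smooth density supported in $\{|u|\le\delta\}$.

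For the second claim we may assume $0<|b-b^*|\le1$. Take $\delta=|b-b^*|^{1/2}$, and replace $G(Z(b))$ by $G(Z(b^*))$. This shows that $\mathsf E_ba$ is within $C\Lambda|b-b^*|^{\kappa/4}$ of the range of $\mathsf E_{b^*}$. The same holds with $b$ and $b^*$ exchanged. Now use

$$\|\mathsf E_ba-\mathsf E_{b^*}a\|^2=\langle a-\mathsf E_{b^*}a,\mathsf E_ba\rangle+\langle a-\mathsf E_ba,\mathsf E_{b^*}a\rangle.\qquad∎$$

We work under an arbitrary sequence $P_n\in\mathcal U_{\delta_n}(P)$ with $\delta_n\to0$ and parameters $(\theta_n,f_n)$. The symbols $Z$, $m_j$, $e_j$, and $\dot a_l$ now refer to $P_n$. Define

$$\zeta_{jl}=\sum_t\dot a_{lt}e_{jt},\qquad\Gamma_{jl}=\sum_tE\big[\dot a_{lt}\,\mathrm{vec}\{V_t\nabla m_j(Z_t)'\}\big].$$

For $j,l\le L$, let $\zeta$ be the vector of the $\zeta_{jl}$, with sample mean $\bar\zeta$ and covariance $W_n$. Let $\Gamma_n$ be the matrix with rows $\Gamma_{jl}'$.

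Under $P$, $\Gamma_{jl}=\Gamma(\dot a_le_j)$, since $\nabla m_j(z)=\int h_j\ell f\,d\nu$. By Lemma A.2 and the definition of $\mathcal U_\delta$, each fixed entry of $\Gamma_n$ and $W_n$ converges to its value under $P$. By (D1), finitely many of the limiting $\Gamma_{jl}$ span $\mathbb R^{qd}$. For large $n$, the singular values of $\Gamma_n$ thus lie in $[c,CL]$.

Write $\langle u,v\rangle_n=n^{-1}\sum_{i,t}u_{it}v_{it}$. Let $\epsilon_n$ denote any deterministic sequence that is $O(L^{-A})$ for every $A$. The bounds below hold with probability tending to one, simultaneously for $j,l\le L$ and $b\in\Theta_n$.

By (C1), we may assume that all covariates are bounded by $\log^2n$. By Hoeffding's inequality, $\|\cdot\|_n^2$ and $\|\cdot\|^2$ differ by at most $C(\log n/n)^{1/2}$ over any deterministic list of polynomially many uniformly bounded arrays.

*Step 1: the projections.* We show that, for $a=a_l$ or $a=h_j(Y)$,

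$$\|\Pi_ba-\mathsf E_ba\|_n\le n^{-c}.\tag{A.2}$$

With $v=a-\mathsf E_ba$, the difference in (A.2) is $\Pi_bv-(I-\Pi_b)\mathsf E_ba$.

Lemma A.2 applies with $\Lambda\le CL$ to $a_l$ and to $m_j(Z)$, and $\mathsf E_bh_j(Y)=\mathsf E_bm_j(Z)$. Take $\delta=w_n^{1/2}$ and approximate $G$ by a constant on each cube. This gives $\|(I-\Pi_b)\mathsf E_ba\|_n\le n^{-c}$.

Next,

$$\|\Pi_bv\|_n^2=\max_G\{2\langle v,G\rangle_n-\|G\|_n^2\},$$

where $G$ ranges over the piecewise polynomials in $Z(b)$. Since $|v|\le2$, replacing $G$ by its clipped version $[G]\in[-2,2]$ does not decrease the expression in braces. Hence $\|\Pi_bv\|_n^2\le2\sup_G\langle v,[G]\rangle_n$, and each $\langle v,[G]\rangle_n$ has mean zero.

Only the cubes within distance $C\log^2n$ of the origin matter. So $G$ ranges over a linear space of dimension $N_n=O(w_n^{-d}\log^{2d}n)$, and $N_n\le n^{1-c}$ because $\alpha>d/2$. Apply the uniform deviation bound for clipped linear spaces (Györfi et al. (2002, Theorems 9.1, 9.4, and 9.5)) at each visit. For small $x>0$, it gives

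$$\Pr\Big\{\sup_G\langle v,[G]\rangle_n>x\Big\}\le(C/x)^{CN_n}e^{-cnx^2}.$$

Take $x$ to be a small negative power of $n$, and sum over $b$, $j$, and $l$. This proves (A.2).

*Step 2: the pilot.* By (A.2), $n^{-1}$ times the criterion in (ii) equals a term free of $b$, plus $O(n^{-c})$, plus

$$\Delta_n(b)=\sum_{j\le L}2^{-j}\|(I-\mathsf E_b)m_j(Z)\|^2.$$

At the grid point nearest to $\theta_n$, $\Delta_n=O(n^{-2})$. Hence $\Delta_n(\tilde\theta)=O(n^{-c})$.

The function $\Delta_n$ converges uniformly on $\Theta$ to the corresponding infinite sum under $P$. That limit is continuous by Lemma A.2, and it vanishes only at $\theta$ by (C3). So $\tilde\theta\to\theta$ in probability.

For fixed $j$ and $l$, as $n\to\infty$ and $b\to\theta$,

$$\begin{aligned}\langle a_l,(I-\mathsf E_b)m_j(Z)\rangle&=\langle(I-\mathsf E_b)a_l,\ m_j(Z)-m_j(Z(b))\rangle\\&=-\Gamma_{jl}'(b-\theta_n)+o(|b-\theta_n|).\end{aligned}$$

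Using finitely many $\Gamma_{jl}$ that span $\mathbb R^{qd}$, we obtain $\Delta_n(b)\ge c|b-\theta_n|^2$ near $\theta$. Thus $|\tilde\theta-\theta_n|\le n^{-c}=o(\rho_n)$.

*Step 3: linearization.* Let $|b-\theta_n|\le2\rho_n$. By (A.2) and Lemma A.2,

$$\|\hat a_l(b)-\dot a_l\|_n+\|\hat e_j(b)-e_j\|_n\le\epsilon_n.\tag{A.3}$$

As $|\dot a_{lt}|\le2$ and $|e_{jt}|\le2$, clipping preserves (A.3). With Hoeffding's inequality, this gives $\|\hat W-W_n\|_{\rm op}\le\epsilon_n$.

Because $I-\Pi_b$ is an orthogonal projection,

$$\bar g_{jl}(b)=\langle\hat a_l(b),e_j\rangle_n+\langle\hat a_l(b),m_j(Z(b))\rangle_n+\langle\hat a_l(b),m_j(Z)-m_j(Z(b))\rangle_n.$$

For the first term, condition on all covariates. Then $\hat a_l(b)-\dot a_l$ is fixed, and the subjects' vectors $e_j$ are independent, centered, and bounded, whatever the dependence. By Hoeffding's inequality, a union bound, and (A.3), this term is $\bar\zeta_{jl}+O(\epsilon_nn^{-1/2})$.

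For the second term, $\hat a_l(b)$ is orthogonal to the piecewise Taylor approximation of $m_j(Z(b))$, and $\|\hat a_l(b)\|_n\le\sqrt T$. This term is therefore $O(w_n^\alpha)=O(n^{-1/2-c})$, again because $\alpha>d/2$.

For the third term, $\nabla m_j$ is Hölder continuous because $\alpha>1$. A Taylor expansion, (A.3), and Chebyshev's inequality show that the term is $-\Gamma_{jl}'(b-\theta_n)+O(\epsilon_n|b-\theta_n|)$.

Together these give

$$|\bar g(b)-\bar\zeta+\Gamma_n(b-\theta_n)|\le\epsilon_n(n^{-1/2}+|b-\theta_n|).\tag{A.4}$$

*Step 4: the minimizer.* The eigenvalues of $\Omega_n=W_n+L^{-1}I$ lie in $[L^{-1},CL^2]$, and $|\bar\zeta|\le L^2n^{-1/2}$. Comparing $\hat\theta$ with the grid point nearest to $\theta_n$ and using (A.4) gives $|\hat\theta-\theta_n|\le L^Cn^{-1/2}$.

On such a range, $\hat Q(b)$ is within $\epsilon_n$ of the quadratic

$$n\{\bar\zeta-\Gamma_n(b-\theta_n)\}'\Omega_n^{-1}\{\bar\zeta-\Gamma_n(b-\theta_n)\}.$$

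This quadratic has curvature between $cnL^{-2}$ and $CnL^3$, and its minimizer is within $C/n$ of an admissible grid point. Hence

$$\sqrt n(\hat\theta-\theta_n)=\sqrt nA_n\bar\zeta+o_{P_n}(1),\qquad A_n=(\Gamma_n'\Omega_n^{-1}\Gamma_n)^{-1}\Gamma_n'\Omega_n^{-1}.$$

*Step 5: the variance.* For $c\in\mathbb R^{qd}$,

$$\mathrm{Var}(c'A_n\zeta)\le c'A_n\Omega_nA_n'c=\min\{v'\Omega_nv:\ \Gamma_n'v=c\}.$$

Let $g$ be a finite combination of the arrays in (D1), formed under $P$, with $\Gamma(g)=c$. Changing finitely many coefficients by $o(1)$ makes its coefficient vector feasible in this minimum. The upper limit of the minimum is thus at most $E_Pg_+^2$.

The map $\Gamma$ is continuous and onto, and $E_Pg_+^2\le T\|g\|^2$. So (D1) and (2.2) give

$$\limsup_n\mathrm{Var}(c'A_n\zeta)\le c'\Sigma(P)c.\tag{A.5}$$

Since $|A_n\zeta|\le L^C$, the Lindeberg condition holds. Every subsequence of $\sqrt n(\hat\theta-\theta_n)$ therefore has a further subsequence converging to $N(0,\Sigma^*)$ for some $\Sigma^*\le\Sigma(P)$. The sequence $P_n$ was arbitrary, so Anderson's lemma gives the upper bound on the local risk. Theorem 1 turns it into an equality.

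Finally, take $P_n=P$. Then $c'A_n\zeta=g_+$ for some $g\in\mathcal G$ with $\Gamma(g)=c$. By (A.1) and (A.5),

$$E(c'A_n\zeta-c'\psi)^2=\mathrm{Var}(c'A_n\zeta)-c'\Sigma c\to0.$$

This proves the asymptotic linear representation. ∎

### A.4. Proof of Proposition 1

The errors are standard Cauchy, so (C1)–(C3) hold and $\ell_t=\sin\omega_t$. Put

$$S=\frac{V_1(\sin\omega_1+\varrho\cos\omega_2)+V_2(\sin\omega_2-\varrho\cos\omega_1)}{1-\varrho^2}.$$

Grouping the terms by $\omega_t$ shows that $S=g_+$ for some $g\in\mathcal G$. We have

$$E(\cos\omega_2\mid\omega_1)=-\varrho\sin\omega_1,\qquad E(\sin\omega_2\mid\omega_1)=\varrho\cos\omega_1,$$

$$E(\cos\omega_1\mid\omega_2)=\varrho\sin\omega_2,\qquad E(\sin\omega_1\mid\omega_2)=-\varrho\cos\omega_2.$$

These give $E(S\mid X,Y_t)=V_t\sin\omega_t=s_t$. Hence $ES^2=\Gamma(g)=1/(1-\varrho^2)$, and Lemma 1(b) yields $\Sigma=1-\varrho^2$.

The space $\mathcal G_h$ is closed and $Eg_+^2\ge(1-\varrho)\|g\|^2$, so an optimal array is unique. For $g\in\mathcal G_h$,

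$$Eg_+^2=E\big[(a_1^2+a_2^2)\mathrm{Var}\{h(Y_1)\mid U\}+2a_1a_2\mathrm{Cov}\{h(Y_1),h(Y_2)\mid U\}\big].$$

Exchanging the two visits preserves $\mathcal G_h$, $\Gamma$, and this variance. By uniqueness, each $g_+^j$ is invariant under the exchange.

The combination $\sum_jc_jg_+^j$ thus has the same variance under $P$ as under $\bar P$, the equal mixture of $P$ and its time reversal. Its slope is one, so this variance is at least $\Sigma(\bar P)$.

Under $\bar P$, $E(\sin\omega_2\mid\omega_1)=E(\sin\omega_1\mid\omega_2)=0$. Lemma 1(b) applies to $V_1\sin\omega_1+V_2\sin\omega_2$ and gives $\Sigma(\bar P)=1$. ∎

### A.5. Proof of Theorem 3

The objective defining $\gamma$ is concave in $\pi$ and involves $\mathbf V$ only through $\mathbf V'\mathbf V$. Let $\pi$ be its maximizer of least Euclidean norm. Put

$$D=\mathrm{diag}(\pi_t^{1/2}),\qquad K=(\mathbf VD^2\mathbf V')^{1/2},\qquad M=\gamma K.$$

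Then $\mathrm{tr}K=\gamma$ and $\mathrm{tr}M=\gamma^2$. By rotation invariance, $EM=T_k^*I_k$.

Mix $\pi$ with mass $\epsilon$ at visit $t$. If $v_t$ were outside the range of $K$, the objective would be at least $\gamma\sqrt{1-\epsilon}+c\sqrt\epsilon$, which contradicts optimality. So $v_t$ is in that range. The derivative at $\epsilon=0$ is then $(v_t'K^+v_t-\gamma)/2\le0$, where $K^+$ is the Moore–Penrose inverse. Consequently

$$v_t=M^{1/2}u_t,\qquad u_t=(M^+)^{1/2}v_t,\qquad|u_t|\le1.\tag{A.6}$$

*Upper bound in (a).* Consider the $k\times d$ matrices

$$g_t=(T_k^*)^{-1}\gamma\,\pi_tK^+v_t\,\ell_t'J^{-1}.$$

The factor $\gamma\pi_tK^+v_t$ is odd in $\mathbf V$ and independent of $(Y_t,Z_t)$. Each entry of $g$ is therefore in $\mathcal G$. Since $\sum_t\gamma\pi_tK^+v_tv_t'=M$, and the other rows of $(V_1,\dots,V_T)$ are centered and independent of $\mathbf V$, the slope of each entry is the corresponding coordinate vector.

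The matrix $K^+\mathbf VD$ has operator norm at most one. Hence, pointwise,

$$\|g_+\|_F^2\le(T_k^*)^{-2}\gamma^2\sum_t\pi_t|J^{-1}\ell_t|^2.$$

By (C4) and Jensen's inequality, $E(\ell_t\ell_t'\mid X)\le\beta^2I$. Thus $E\|g_+\|_F^2\le\beta^2\mathrm{tr}(J^{-2})k/T_k^*$ for every dependence. Now apply (2.2).

*Lower bound in (a).* Let $G$ be a $k\times d$ standard normal matrix, and let $\xi_1^0,\dots,\xi_T^0$ be standard normal $d$-vectors, all independent of each other and of $X$. Put

$$\xi_t=G'u_t+(1-|u_t|^2)^{1/2}\xi_t^0.$$

Given $X$, $\xi_t$ is standard normal, and $E(G\mid X,\xi_t)=u_t\xi_t'$. Draw the $Y_t$ independently from the conditional law of the response in (C4), evaluated at $(\xi_t,Z_t)$. This defines a dependence with the prescribed margins.

By (A.6), the matrix $S=\beta M^{1/2}G$ satisfies

$$E(S\mid X,Y_t)=\beta v_tE(\xi_t'\mid X,Y_t)=v_t\ell_t'.$$

Suppose $g\in\mathcal G$ has as its slope the coordinate vector of the entry $(l,j)$ of $\theta$, where $l\le k$. Then $E(g_+S_{lj})=1$. Since $ES_{lj}^2=\beta^2T_k^*$, the Cauchy–Schwarz inequality gives $Eg_+^2\ge1/(\beta^2T_k^*)$. Summing over the $kd$ entries proves the bound.

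*Part (b).* Here $\ell_t$ is $N(0,\sigma^{-2})$ and independent of $Z_t$. We can take $\beta=1/\sigma$, and $J=\sigma^{-2}$. The two bounds in (a) then coincide.

*Part (c).* Let $\|\cdot\|_*$ be the nuclear norm, so that $\gamma=\|\mathbf VD\|_*$. We have

$$\gamma^2\le\|\mathbf V\|_F^2\|D\|_F^2=\|\mathbf V\|_F^2,\qquad\gamma^2\le k\|\mathbf VD\|_F^2\le k\max_t|v_t|^2.$$

Since $E\max_t|v_t|^2\le C(k+\log T)$, the upper bound follows.

Uniform weights give $\gamma^2\ge\|\mathbf V\|_*^2/T$. Also

$$kT=E\|\mathbf V\|_F^2\le(E\|\mathbf V\|_{\rm op}^2)^{1/2}(E\|\mathbf V\|_*^2)^{1/2},$$

and $E\|\mathbf V\|_{\rm op}^2\le C(k+T)$. Hence $T_k^*\ge c\min(T,k)$.

If $T\ge2k$, form $k$ disjoint groups of $\lfloor T/k\rfloor$ visits. In group $l$, give weight $1/k$ to the visit whose $l$th coordinate is largest. The nuclear norm of the selected $k\times k$ matrix is at least its trace, so $E\gamma\ge c(k\log\lfloor T/k\rfloor)^{1/2}$. Thus $T_k^*\ge c\log\lfloor T/k\rfloor$. Combining the two lower bounds, and using $\log k\le k$, gives the stated order.

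For the limit, put $K_0=(\mathbf V'\mathbf V)^{1/2}$. Then $\|\mathbf VD\|_*=\|K_0D\|_*\le\|K_0^{1/2}\|_F\|K_0^{1/2}D\|_F$, and so

$$\frac{(\mathrm{tr}K_0)^2}T\le\gamma^2\le\mathrm{tr}(K_0)\max_t(K_0)_{tt}.$$

Given the eigenvalues of $K_0$, each diagonal entry is a quadratic form in a uniform unit vector. Concentration on the sphere gives

$$\max_t\Big|(K_0)_{tt}-\frac{\mathrm{tr}K_0}T\Big|=O_P\{\|K_0\|_{\rm op}(\log T/T)^{1/2}\}=o_P(\sqrt k).$$

By the theorem of Marchenko and Pastur (1967), and since $\|K_0\|_{\rm op}=O_P(\sqrt k)$, we have $\mathrm{tr}K_0/(T\sqrt k)\to\int\sqrt x\,d\mu_y$ in probability. Hence $\gamma^2/(kT)\to(\int\sqrt x\,d\mu_y)^2$ in probability. The bound $\gamma^2\le\|\mathbf V\|_F^2$ gives uniform integrability, so the expectations converge. For $y=1$,

$$\int\sqrt x\,d\mu_1=\frac1{2\pi}\int_0^4\sqrt{4-x}\,dx=\frac8{3\pi}.\qquad∎$$
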